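# Convexity and Rigidity of Learning Models that Have No Spurious Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box stability bounds for nonconvex learning assume that the training loss has benign geometry, such as the Polyak-Łojasiewicz (PL) condition, on every data set. We characterize the scalar regression models that have no spurious optima on any data set. With arbitrary labels, the model must be convex in function space. If the closure of its set of predictions on $m$ inputs is nonconvex, then some data set of $2m-1$ examples has a spurious valley, and this number is optimal.

With noiseless labels convexity is no longer necessary, and our main result is a rigidity theorem. An analytic model with multivariate features is free of spurious local minima near a regular parameter if and only if one change of parameters, independent of the data, makes every prediction monotone along every line. As a consequence, every fully connected tanh, sigmoid, softplus or GELU network with at least two inputs, of any depth and width, has spurious local minima arbitrarily close to almost every teacher. They occur on an open set of noiseless data sets of each size exceeding the number of parameters.

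## 1 Introduction

Much of the theory of nonconvex learning begins with a geometric hypothesis under which local search finds a global optimum. Charles and Papailiopoulos [8] showed that such a hypothesis also controls generalization. If the empirical risk of every data set satisfies the PL condition, then any convergent algorithm is stable, however it works.

The words "every data set" matter here, because stability compares the observed sample with samples that were not observed. The examples offered in [8] are deep linear networks and a single leaky ReLU layer. That paper closes by asking for general theorems on the critical points of nonlinear networks.

Behind this request is a classification problem: which models have no spurious optima on any data set? Convexity is not an obvious answer. The distance from a point to a sphere, or to the set of low-rank matrices, has no spurious local minima. A single sigmoid neuron has none when the labels are noiseless. One might hope that a well designed deep architecture would behave in the same way. We show that for scalar regression the property forces a convex or linear structure on the model.

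**Our contribution.** For arbitrary labels, we prove that a model without spurious valleys has convex prediction sets (Theorem 3.1). Only continuity is assumed, and regularizers are allowed. In particular, a tame model with $p$ parameters either lies in a $p$-dimensional affine space of functions or has a spurious valley on $2p+1$ examples. Both sample sizes are optimal.

We then turn to the harder case where the labels come from a teacher in the model class. For continuous models on a compact parameter set, convexity is replaced by the existence of monotone paths (Theorem 4.1). For analytic models we prove that these paths can locally be straightened all at once (Theorem 4.2). In suitable coordinates, each training example imposes a *linear* constraint on the parameters. The proof builds a connection on parameter space from the absence of spurious minima, and then shows that its projective curvature vanishes.

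Finally, we show that a model with affine first and last layers admits such coordinates only if it computes algebraic functions. This gives spurious local minima near almost every teacher for the standard analytic networks (Theorem 5.3). Once the sample size exceeds the number of parameters, the PL hypothesis of [8] fails for these networks, even locally and even on noiseless data.

These results concern guarantees that hold for all data sets, or almost surely. They do not exclude high-probability guarantees for particular input distributions.

**Prior work.** Spurious minima have been constructed for single neurons [2], for two-layer ReLU networks with Gaussian inputs [22], and for many other activations [10, 27]. Venturi, Bandeira and Bruna [25] relate spurious valleys of one-hidden-layer networks to the dimension of the span of their functions. These constructions are tied to an architecture, and usually to special weights or labels. Christof [9] treats general conic approximation schemes, and obtains spurious minima under further structural hypotheses. We know of no earlier classification for general models.

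In the positive direction, convexity in function space explains several benign landscapes [3, 19, 24], and the effect of the parametrization is studied in [16]. Theorem 3.1 is a converse to this line of work. Boumal, Criscitiello and Rebjock [6] show that a smooth PL function on a contractible manifold is geodesically convex in some metric. Their metric depends on the function, and hence on the data set. Our coordinates serve all data sets simultaneously.

Several of our tools are classical. The first step of Theorem 3.1 is a version of Motzkin's theorem on nonunique nearest points [18]. Nonuniqueness alone does not give a spurious valley, as sets with Banchoff's spherical two-piece property show [5]. Monotone paths appear in Chebyshev approximation [7, 13], and explain why a neuron has no spurious minima on noiseless data [2]. The proof of Theorem 4.2 uses Weyl's criterion for projective flatness [26]. It also borrows ideas from Douglas's geometry of paths [11], Cartan's axiom of planes, and the linearization of webs [20].

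## 2 Preliminaries

A *model* is a map $h:W\times X\to\mathbb R$, where $W\subseteq\mathbb R^p$ and each $h(\cdot,x)$ is continuous. A data set $S$ is a list of $n$ examples $(x_i,y_i)\in X\times\mathbb R$, with repetitions allowed. Its training loss is
$$f_S(w)=\sum_{i=1}^n\big(h(w,x_i)-y_i\big)^2 .$$
We call $S$ *noiseless*, with *teacher* $w^*\in W$, if $y_i=h(w^*,x_i)$ for all $i$.

**Definition 2.1 (Spurious Optima).** A local minimum $w$ of $f$ is *spurious* if $f(w)>\inf f$. A *spurious valley* is a connected component $V$ of a set $\{f<c\}$ such that $\inf_V f>\inf f$. Its *depth* is $c-\inf_V f$.

No descent path that starts in a spurious valley can approach the optimal value.

**Definition 2.2 (Polyak-Łojasiewicz, [15]).** A $C^1$ function $f$ is PL if, for some $\mu>0$, it satisfies $\frac12\|\nabla f\|^2\ge\mu(f-\inf f)$ everywhere.

A PL function on $\mathbb R^p$ has no spurious local minimum. It has no spurious valley $V$ either. For small $\epsilon$, a minimizer of $f(w)+\epsilon\sqrt{1+\|w\|^2}$ over $\overline V$ would lie in $V$ and satisfy $\|\nabla f\|\le\epsilon$.

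**Definition 2.3 (Prediction Set).** For inputs $\mathbf x=(x_1,\dots,x_m)$, let $h(w,\mathbf x)\in\mathbb R^m$ be the vector of predictions. The *prediction set* $M_{\mathbf x}$ is the closure of $\{h(w,\mathbf x):w\in W\}$. Given a continuous regularizer $r:W\to[0,\infty)$, the *representation cost* $C_{\mathbf x}$ is the lower semicontinuous envelope of
$$t\mapsto\inf\{r(w):h(w,\mathbf x)=t\}.$$

When $r=0$, the cost is $0$ on $M_{\mathbf x}$ and $+\infty$ elsewhere. It is then convex exactly when $M_{\mathbf x}$ is.

**Definition 2.4 (Analytic Model).** A model is *analytic* if $W\subseteq\mathbb R^p$ and $X\subseteq\mathbb R^k$ are open and connected and $h$ is real analytic. Its *functional dimension* is
$$d=\max_{w\in W}\ \dim\operatorname{span}\{\nabla_w h(w,x):x\in X\}\le p .$$
A parameter attaining the maximum is *regular*.

We will often use that a nonzero analytic function on a connected open set vanishes only on a closed null set. For example, the regular parameters form an open set of full measure. Near a regular parameter, redundant directions can be removed (Lemma A.1), which leads to the next definition.

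**Definition 2.5 (Charts).** A *chart* at a regular parameter $w_0$ consists of an analytic submersion $\theta$ from a neighborhood of $w_0$ onto a convex open set $\Theta\subseteq\mathbb R^d$, and an analytic function $u$ with
$$h(w,x)=u(\theta(w),x)\qquad\text{for all }x\in X,$$
such that distinct points of $\Theta$ give distinct functions of $x$.

The chart is *flat* if, whenever $\nabla_\theta u(\theta,x)\neq0$, the function $u(\cdot,x)$ is constant on the hyperplane section $\Theta\cap(\theta+\nabla_\theta u(\theta,x)^\perp)$. It is *quasi-affine* if every $u(\cdot,x)$ is monotone on every segment in $\Theta$.

Quasi-affine charts are flat (Lemma A.1). Typical quasi-affine functions are $\sigma(\langle\theta,\phi(x)\rangle)$ with $\sigma$ monotone, and ratios of affine functions of $\theta$ with positive denominator.

## 3 Convexity of Models with Arbitrary Labels

In this section we show that every failure of convexity is exposed by a small data set. Proofs not given in the main text are in Appendix A.

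**Theorem 3.1.** *Suppose that $C_{\mathbf x}$ is not convex for some $m$ inputs $\mathbf x$, and let $n\ge 2m-1$. For every sufficiently large $\lambda$, there is a data set $S$ of size $n$, using only these inputs, such that $f_S+\lambda r$ has a spurious valley.*

*If $r=0$ and some point of the convex hull of $M_{\mathbf x}$ has $\ell_\infty$ distance greater than $\epsilon$ from $M_{\mathbf x}$, then the valley can be taken to have depth greater than $\epsilon^2/4$.*

Conversely, if $C_{\mathbf x}$ is convex, then every such objective is convex as a function of the predictions. Any spurious valley is then due to the parametrization alone.

Call a model *tame* if its prediction sets on $p+1$ inputs have empty interior. This holds if $W$ is compact and $h$ is Lipschitz in $w$. It also holds if the model is definable in an o-minimal structure [12], which covers networks built from piecewise polynomials, division, exponentials and logarithms.

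**Corollary 3.2.** *Let $h$ be tame and let $n\ge 2p+1$. If no data set of size $n$ has a spurious valley, then the functions $h(w,\cdot)$ lie in an affine space of dimension at most $p$. In particular, this holds if $W=\mathbb R^p$ and $f_S$ is PL for every $S$ of size $n$.*

*Proof.* Otherwise there are $p+1$ inputs on which the predictions affinely span $\mathbb R^{p+1}$. Their prediction set has empty interior, so it is not convex. Apply Theorem 3.1. ∎

The sphere shows that neither sample size can be reduced.

**Proposition 3.3.** *Let $X=\{1,\dots,m\}$, let $W$ be the unit sphere of $\mathbb R^m$ with $m\ge2$, and let $h(w,i)=w_i$. No data set of size at most $2m-2$ has a spurious valley. For $m\ge3$, the same holds when the sphere is parametrized stereographically by $p=m-1$ parameters.*

**Remark 3.1.** Each example must supervise a single number. Linear networks with a bottleneck have nonconvex prediction sets, yet are benign when all outputs are observed together [4]. Theorem 3.1 applies to them if the index of the observed output is made part of the input.

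## 4 Rigidity of Models with Noiseless Labels

The labels in Section 3 may be far from anything the model can fit. We now allow only noiseless data sets, so that the optimal training loss is always zero.

### 4.1 Monotone Paths for Continuous Models

**Theorem 4.1.** *Let $W$ be compact, and suppose that no noiseless data set has a spurious valley. Then any two points of any prediction set $M_{\mathbf x}$ are joined by a path in $M_{\mathbf x}$ along which every coordinate is monotone.*

The converse again holds in the space of predictions, since the loss does not increase along a monotone path to the teacher.

### 4.2 Linear Coordinates for Analytic Models

The paths in Theorem 4.1 may depend on the inputs, and paths between different pairs of points need not be related. For analytic models much more is true. We need the tangent features $\nabla_wh$ to depend on the input through at least two variables, up to scale.

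**Assumption 1.** At some $(w,x)$, the vectors $\nabla_wh,\ \partial_{x_1}\nabla_wh,\dots,\partial_{x_k}\nabla_wh$ span a space of dimension at least $3$.

This is a condition at one point, and it implies $d\ge3$. Section 5 shows that it holds for standard networks and cannot be dropped. The following is our main result.

**Theorem 4.2.** *Let $h$ be an analytic model satisfying Assumption 1, let $w_0$ be regular, and let $n\ge d+1$. The following are equivalent.*

1. *There is a neighborhood $U$ of $w_0$ such that no noiseless data set of size $n$ with teacher in $U$ has a spurious local minimum in $U$.*
2. *There is a neighborhood with this property for all sizes at once.*
3. *The model has a quasi-affine chart at $w_0$.*

If linear coordinates fail to exist at even one regular parameter, spurious minima appear throughout the parameter space.

**Theorem 4.3.** *For an analytic model satisfying Assumption 1, at least one of the following holds.*

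**Case 1:** *There is a flat chart at every regular parameter.*

**Case 2:** *For almost every teacher $w^*$, every neighborhood $U$ of $w^*$ and every $n\ge d+1$, there is a nonempty open set of input tuples in $X^n$ whose noiseless data sets have a spurious local minimum in $U$.*

The proof has three parts.

- If the map from parameters to $d$ predictions has a fold, then two isolated models fit the same $d$ examples. One more example makes one of them spurious.
- If there are no folds, then the curves cut out by $d-1$ examples obey a second-order equation that does not depend on the examples. We show that it is the geodesic equation of a connection.
- The surfaces cut out by $d-2$ examples are totally geodesic. Assumption 1 provides enough of them to force the projective curvature to vanish.

**Remark 4.1.** In Case 2, let the inputs be drawn independently from any distribution of full support. With positive probability, $f_S$ is not PL on $U$ for any $\mu>0$. For a suitable input distribution with a density, this probability tends to $1$ as $n\to\infty$ (Remark A.1). Local minima of analytic functions are Lyapunov stable [1], so these minima trap gradient flow from an open set of initializations.

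## 5 Spurious Optima in Practice

### 5.1 Deep Networks with Analytic Activations

To apply Theorem 4.3 we must exclude every possible change of parameters. The symmetries of a network let us do so without examining its hidden layers.

**Definition 5.1 (Affine Ends).** Let $X=\mathbb R^k$, and consider maps $T(x,y)=(T_1x,T_2y)$ with $T_1,T_2$ affine and close to the identity. An analytic model has *affine ends* if there is a parameter $T\cdot w$, analytic in $(T,w)$ and equal to $w$ when $T$ is the identity, such that $T$ carries the graph of $h(w,\cdot)$ onto the graph of $h(T\cdot w,\cdot)$.

This holds whenever the input enters only through trainable affine maps and the last layer is a trainable affine map. Call $\phi:\mathbb R^k\to\mathbb R$ *algebraic* if $P(x,\phi(x))\equiv0$ for some nonzero polynomial $P$.

**Lemma 5.2.** *Suppose that an analytic model with affine ends and $d\ge2$ has a flat chart. Then every function $h(w,\cdot)$, and every pointwise limit of such functions, is algebraic.*

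**Theorem 5.3.** *Let $h$ be an analytic model with affine ends and $k\ge2$. If some pointwise limit of its functions is not algebraic, then Case 2 of Theorem 4.3 holds.*

*Proof.* Some $h(w,\cdot)$ is nonconstant, so $\partial_{x_i}h(w,x)\ne0$ for some $i$ and $x$. Differentiate $h(T\cdot w,\cdot)$ along the translation $x\mapsto x+\epsilon e_i$ and along the maps $x\mapsto x+\epsilon x_je_i$ for $j=1,2$. This gives a linear map $\Lambda:\mathbb R^p\to\mathbb R^3$ with
$$\Lambda\nabla_wh(w,x)=\partial_{x_i}h(w,x)\,(1,x_1,x_2)\qquad\text{for all }x.$$
Where $\partial_{x_i}h\neq0$, the right side and its derivatives in $x_1,x_2$ span $\mathbb R^3$. So Assumption 1 holds, and Lemma 5.2 excludes Case 1. ∎

**Corollary 5.4.** *Consider a fully connected network with biases, $k\ge2$ inputs, one affine output, and one or more hidden layers of any widths. If its activation $\sigma$ is analytic on $\mathbb R$ and not algebraic, then Case 2 holds. This includes tanh, sigmoid, softplus, GELU, SiLU and sine.*

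*Proof.* Choose $b$ with $\sigma'(b)\ne0$. As $\epsilon\to0$, the map $t\mapsto(\sigma(b+\epsilon t)-\sigma(b))/(\epsilon\sigma'(b))$ tends to the identity locally uniformly. Using it in each hidden layer after the first shows that $\sigma(x_1)$ is a pointwise limit of network functions. ∎

### 5.2 Models that Avoid Spurious Optima

The examples of [8] fit the classification. A deep linear network with scalar output computes a linear space of functions, as Corollary 3.2 requires. A leaky ReLU neuron $\sigma(\langle w,x\rangle)$ is monotone along segments, so it has no spurious valleys on noiseless data.

With arbitrary labels, the PL property stated for that neuron in [8, Theorem 4.1] needs a restriction such as linear independence of the inputs. With slopes $1$ and $1/4$ and examples $(1,1)$ and $(-1,2)$, the point $w=8/17$ is a local minimum of loss $81/17$, while the optimum is $36/17$.

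Ratios $P(x)/Q(x)$ of quadratic polynomials, with $Q$ positive definite, have affine ends and are monotone along segments in their coefficients. They have no spurious local minima on noiseless data. So "algebraic" cannot be replaced by "polynomial" in Theorem 5.3.

Finally, Assumption 1 is needed. Let $k=1$ and $h(w,x)=w_1+w_2e^{w_3x}$ with $w_2,w_3>0$. By Lemma 5.2 this model has no flat chart. A nonzero error $e=h(w,\cdot)-h(w^*,\cdot)$ has at most two zeros. The span of the partial derivatives in $w$ has basis $1,e^{w_3x},xe^{w_3x}$, and contains a function $q$ with the sign of $e$ wherever $e\ne0$. The corresponding directional derivative of $f_S$ is $2\sum_ie(x_i)q(x_i)$, which is positive unless $f_S(w)=0$. Hence no noiseless data set has a spurious local minimum.

## 6 Conclusion

Requiring a benign landscape on every data set restricts a scalar regression model severely. With arbitrary labels, its prediction sets must be convex. With noiseless labels, an analytic model with multivariate features must locally reduce interpolation to a system of linear equations. Guarantees for other models must therefore use the data distribution, take fewer examples than parameters, or tolerate suboptimal minima. Several questions remain.

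**The size of spurious minima:** Theorem 4.3 does not bound the probability of a bad sample or the loss at the spurious minimum, and both may be small. Can they be bounded below by the distance of the model from a flat one?

**Piecewise linear networks:** Theorems 3.1 and 4.1 cover ReLU networks, but Theorem 4.2 does not. What replaces flatness when the model is only piecewise analytic?

**Vector outputs:** Low-rank linear maps give nonconvex examples when several outputs are observed together. A classification in this setting would show whether there are essentially different ones.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

Choose integers $a_1,\dots,a_m\ge2$ with sum $n+1$, and let
$$G(t)=\lambda C_{\mathbf x}(t)+\sum_ia_it_i^2 .$$
A violation of convexity for $C_{\mathbf x}$ is also one for $G$ once $\lambda$ is large. The function $G$ is proper, lower semicontinuous and superlinear. By [21, Corollary 3.47], its convex envelope $\widehat G$ is lower semicontinuous, and each $t$ in the domain of $\widehat G$ is a convex combination $\sum_j s_jt^j$, with $s_j>0$, such that $\widehat G(t)=\sum_js_jG(t^j)$.

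We first find a tie. There is a point $t$ in the relative interior of the domain with $\widehat G(t)<G(t)$. Otherwise, approaching any other point of the domain along a segment from the relative interior, lower semicontinuity of $G$ would give $G\le\widehat G$ there too, and $G$ would be convex. Let $\xi$ be a subgradient of $\widehat G$ at $t$. Then every $t^j$ minimizes $G-\langle\xi,\cdot\rangle$, and the $t^j$ are not all equal. After reordering coordinates, two of them have first coordinates $c-\delta$ and $c+\delta$ with $\delta>0$.

We now remove one copy of the first input. Let $G_0=\min(G-\langle\xi,\cdot\rangle)$, and for $|s|<\delta$ define
$$J_s(z)=G(z)-\langle\xi,z\rangle-G_0-(z_1-c)^2+s(z_1-c).$$
Up to an additive constant, $J_s$ equals $\lambda C_{\mathbf x}(z)+\sum_ia_i'(z_i-y_i)^2$ for some labels $y_i$, where $a'=(a_1-1,a_2,\dots,a_m)$. Let $S$ contain $a_i'$ copies of $(x_i,y_i)$, so that $|S|=n$. Let $F$ be $f_S+\lambda r$ shifted by the same constant. Then $F(w)\ge J_s(h(w,\mathbf x))$. For each open $O\subseteq\mathbb R^m$, the infimum of $F$ over $\{w:h(w,\mathbf x)\in O\}$ equals $\inf_OJ_s$.

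On the hyperplane $z_1=c$ we have $J_s\ge0$. Let $\alpha_+(s)$ and $\alpha_-(s)$ be the infima of $J_s$ over $z_1>c$ and $z_1<c$. The two tied minimizers give
$$\alpha_\pm(s)\le-\delta^2+|s|\delta<0 .$$
Since $J_s$ is coercive and lower semicontinuous, both infima are attained off the hyperplane. Hence $\alpha_+$ is strictly increasing in $s$ and $\alpha_-$ is strictly decreasing. We can therefore choose $s$, as small as we like, with $\alpha_+(s)\ne\alpha_-(s)$.

Each component of $\{F<0\}$ lies on one side of $\{h(w,x_1)=c\}$, and both sides contain components. Those on the side with the larger infimum are spurious valleys.

For the last claim, choose $t$ in the relative interior of the convex hull of $M_{\mathbf x}$, at $\ell_\infty$ distance greater than $\epsilon$ from $M_{\mathbf x}$. Two of the $t^j$ then differ by more than $\epsilon$ in some coordinate, so we may take $\delta>\epsilon/2$. For small $s$, both $\alpha_\pm(s)$ are below $-\epsilon^2/4$. ∎

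### A.2 Proof of Proposition 3.3

Let $a_i$ be the multiplicity of input $i$ and let $A=\operatorname{diag}(a)$. Then $f_S(w)=w^TAw-2\langle b,w\rangle+\text{const}$, where $b_i=0$ if $a_i=0$. At a local minimum $w$ there is a multiplier $\nu$ such that $(A+\nu I)w=b$ and $A+\nu I\succeq0$ on $w^\perp$. If $A+\nu I\succeq0$ on $\mathbb R^m$, then $w$ minimizes the Lagrangian and is a global minimum.

If the smallest $a_i$ is repeated, its eigenspace meets $w^\perp$ nontrivially, so $A+\nu I\succeq0$. Otherwise $\sum_ia_i\le2m-2$ forces the smallest multiplicity to be some $a_j=0$. Then $\nu w_j=0$. Either $\nu=0$, or $e_j\in w^\perp$ and so $\nu\ge0$. In all cases $w$ is a global minimum.

Every component of an open sublevel set on the sphere contains a local minimum, so there is no spurious valley. For $m\ge3$, deleting one point neither disconnects such a component nor changes its infimum. ∎

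### A.3 Proof of Theorem 4.1

Write $M=M_{\mathbf x}$. By compactness, every point of $M$ is attained. A *section* of a set is its intersection with a collection, possibly empty, of coordinate equalities $t_i=c_i$, $i\in I$. We regard the empty set as connected.

Every section of $M$ is connected. Suppose instead that a section is a disjoint union of nonempty compact sets $A$ and $B$. Take a teacher with predictions $a\in A$. Use every input once and each input in $I$ another $K$ times, so that the loss is
$$\|t-a\|^2+K\sum_{i\in I}(t_i-a_i)^2 .$$
For large $K$, the points of $M$ with loss below $\operatorname{diam}(M)^2+1$ lie within $\operatorname{dist}(A,B)/3$ of $A\cup B$. A component of this sublevel set in $W$ that contains a preimage of a point of $B$ has all its predictions near $B$. It is a spurious valley, which is a contradiction.

Next, among compact sets, the property that all sections are connected survives intersection with a coordinate half-space. Indeed, let $L$ and $L\cap\{t_i=c\}$ be compact and connected. Suppose that $L\cap\{t_i\le c\}$ splits into disjoint nonempty closed sets $A,B$. One of them, say $B$, misses $\{t_i=c\}$. Then $B$ and $A\cup(L\cap\{t_i\ge c\})$ disconnect $L$.

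So $M$ has connected intersection with every closed box. For distinct $a,b\in M$, the box with corners $a,b$ thus contains a third point $e\in M$, and $\|a-e\|_1+\|e-b\|_1=\|a-b\|_1$. By Menger's theorem [17], a complete metric space with this property contains an isometric segment between any two points. An $\ell_1$-isometric segment is monotone in each coordinate. ∎

### A.4 Properties of Charts

In a chart we write $g(\theta,x)=\nabla_\theta u$ and $H(\theta,x)=\nabla^2_\theta u$, and omit $\theta$ when it is fixed. We take chart domains inside the regular set, so the vectors $g(\theta,x)$, $x\in X$, span $\mathbb R^d$ for each $\theta$. A submersion is continuous and open. Hence $w$ is a local minimum of $f_S$ if and only if $\theta(w)$ is a local minimum of the loss written in the chart.

**Lemma A.1.** *Every regular parameter has a chart inside any given neighborhood. A chart is flat if and only if $H[v,v]=0$ whenever $g\neq0$ and $v\perp g$. Every quasi-affine chart is flat.*

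*Proof.* Choose $x_1,\dots,x_d$ with independent gradients at $w_0$, and put $\theta_i(w)=h(w,x_i)$. On a small neighborhood, $\theta$ is a submersion onto a ball with connected fibers. By maximality of $d$, each $\nabla_wh(w,x)$ lies in the span of the $\nabla\theta_i(w)$. So $h(\cdot,x)$ is constant on fibers, which defines $u$. Injectivity follows from $u(\theta,x_i)=\theta_i$.

The condition on $H$ says that the regular level sets of $u(\cdot,x)$ have zero second fundamental form, that is, they are locally hyperplanes. By analyticity, $u(\cdot,x)$ is then constant on the whole convex hyperplane section. Finally, if $v\perp g$ and $H[v,v]\ne0$, then $u(\cdot,x)$ has a strict extremum along direction $v$, so the chart is not quasi-affine. ∎

Fix $\theta$, and let $E(x)$ be the span of $g(x)$ and its first derivatives in $x$. If $d\ge2$, then $\dim E(x)\ge2$ for some $x$. Otherwise the direction of $g$ would be locally constant, and by analyticity its values would span a line. Call a parameter *rich* if $\dim E(x)\ge3$ for some $x$. This does not depend on the chart, and under Assumption 1 almost every parameter is rich.

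**Lemma A.2.** *Let $j\in\{1,2\}$, and suppose that $\dim E(x)\ge j+1$ for some $x$. For a dense open set of tuples $(x_1,\dots,x_{d-j})$, the following holds. The vectors $g(x_i)$ are independent, with orthogonal complement $P_0$. Every $j$-dimensional subspace $P$ near $P_0$ is the orthogonal complement of $g(x_1'),\dots,g(x'_{d-j})$, for inputs $x_i'$ near $x_i$ that depend analytically on $P$.*

*Proof.* For each $i$, consider the condition
$$E(x_i)+\operatorname{span}\{g(x_l):l\ne i\}=\mathbb R^d .$$
It holds for some tuple: take $\dim E(x_i)\ge j+1$, and complete the span with $d-j-1$ values of $g$. It is implied by the nonvanishing of an analytic minor, so it holds on a dense open set. The same is true of independence.

On the intersection of these sets, the map sending $x$ to the projection of $g(x)$ onto $P_0$ vanishes at each $x_i$ and is a submersion there. The implicit function theorem gives $x_i'$ with $g(x_i')\perp P$, and independence persists. ∎

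We will use the following *division fact*. Let $B:\mathbb R^m\to\mathbb R^m$, with $m\ge2$, be a homogeneous polynomial map such that $B(v)$ is a multiple of $v$ on a nonempty open set. Then $B(v)=\beta(v)v$ for a homogeneous polynomial $\beta$. Indeed, $B_iv_j=B_jv_i$ identically, so $v_i$ divides $B_i$.

**Lemma A.3.** *Let $d\ge2$, and let $\Gamma:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be symmetric and bilinear. If $\langle g(x),\Gamma(v,v)\rangle=0$ whenever $v\perp g(x)$, then $\Gamma(v,v)=\alpha(v)v$ for a linear form $\alpha$.*

*Proof.* By Lemma A.2 with $j=1$, for an open set of $v$ the space $v^\perp$ is spanned by values of $g$. For those $v$, the vector $\Gamma(v,v)$ is a multiple of $v$. Apply the division fact. ∎

### A.5 From Folds to Spurious Minima

**Lemma A.4.** *Let $\theta'\ne\theta^*$ be an isolated solution of the equations $u(\theta,x_i)=u(\theta^*,x_i)$, $i=1,\dots,d$. For every $n\ge d+1$, there is a nonempty open set of input tuples in $X^n$ whose data sets with teacher $\theta^*$ have a spurious local minimum in $\Theta$.*

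*Proof.* Let $B\subset\Theta$ be a closed ball around $\theta'$ that contains no other solution. On $\partial B$, the loss of these $d$ examples is at least some $\eta>0$.

The function $e(x)=u(\theta',x)-u(\theta^*,x)$ vanishes at $x_1$ but not identically. Since $X$ is connected, there is an input $x_0$ with $0<(n-d)e(x_0)^2<\eta$. Add $n-d$ copies of $x_0$. The resulting loss satisfies
$$0<\min_Bf_S\le f_S(\theta')<\min_{\partial B}f_S. \tag{1}$$
These inequalities persist when the inputs are perturbed and relabeled by $\theta^*$. A minimizer over $B$ is then a local minimum with positive loss. ∎

**Remark A.1.** Take $n=d+1$ above, and draw inputs from an equal mixture of uniform distributions on small balls around the chosen points. The expected risk satisfies (1). By the uniform law of large numbers on $B$, so does the training loss, with probability tending to $1$ as the sample grows.

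A *fold* at $\theta$ is a tuple of inputs $x_1,\dots,x_d$ such that $g(x_1),\dots,g(x_{d-1})$ are independent, $g(x_d)=\sum_{i<d}c_ig(x_i)$, and
$$H(x_d)[v,v]\ne\sum_{i<d}c_iH(x_i)[v,v],$$
where $v\neq0$ is orthogonal to all the $g(x_i)$.

**Lemma A.5.** *If there is a fold at $\theta^*$, then the conclusion of Lemma A.4 holds for the teacher $\theta^*$.*

*Proof.* Near $\theta^*$, the equations $u(\theta,x_i)=u(\theta^*,x_i)$ for $i<d$ define an analytic curve $\gamma$ with $\gamma(0)=\theta^*$ and $\gamma'(0)=v$. Differentiating twice gives $\langle g(x_i),\gamma''(0)\rangle=-H(x_i)[v,v]$. Write
$$u(\gamma(s),x)-u(\theta^*,x)=s\,\psi(s,x)$$
with $\psi$ analytic. Then $\psi(0,x_d)=0$ and
$$2\,\partial_s\psi(0,x_d)=H(x_d)[v,v]-\sum_{i<d}c_iH(x_i)[v,v]\ne0 .$$
So for $x$ near $x_d$, the function $\psi(\cdot,x)$ has a simple zero $s(x)$ near $0$. The analytic function $\psi(0,x)=\langle g(x),v\rangle$ is not identically zero, so we can choose such an $x$ with $s(x)\ne0$. Apply Lemma A.4 to $\theta'=\gamma(s(x))$ and the inputs $x_1,\dots,x_{d-1},x$. ∎

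### A.6 Proof of Theorem 4.3

The main step is to show that, in the absence of folds, one bilinear map accounts for the curvature of the level sets of all inputs.

**Lemma A.6.** *Let $\theta$ be rich and have no fold. Then there is a symmetric bilinear map $\Gamma:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ such that*
$$H(x)[v,v]=\langle g(x),\Gamma(v,v)\rangle\qquad\text{whenever }g(x)\ne0\text{ and }v\perp g(x). \tag{2}$$

*Proof.* Choose $x_1,\dots,x_{d-1}$ as in Lemma A.2 with $j=1$, such that the first $d-2$ of them are as in Lemma A.2 with $j=2$. They determine a line $\mathbb Rv_0$ inside a plane $P_0$. Put $m=d-1\ge2$, and rotate so that $v_0=(1,0)\in\mathbb R\times\mathbb R^m$. Then $P_0$ is spanned by $v_0$ and some $(0,e_0)$.

For small $q\in\mathbb R^m$, let $v=(1,q)$. Lemma A.2 gives inputs $x_i(q)$, analytic in $q$, whose gradients form a basis of $v^\perp$. The equations
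$$\langle g(x_i(q)),(0,A(q))\rangle=H(x_i(q))[v,v],\qquad i=1,\dots,m,$$
therefore have a unique solution $A(q)\in\mathbb R^m$, which is analytic in $q$. Since there is no fold,
$$\langle g(x),(0,A(q))\rangle=H(x)[v,v]\qquad\text{for every }x\text{ with }g(x)\perp v. \tag{3}$$

Let $(q,e)$ be near $(0,e_0)$, and let $P$ be the plane spanned by $(1,q)$ and $(0,e)$. By Lemma A.2, $P^\perp$ is spanned by values $g(x')$. Each of them is orthogonal to $(1,q+se)$ for all $s$. By (3), the function $s\mapsto\langle g(x'),(0,A(q+se))\rangle$ is a polynomial of degree at most two near $s=0$. Hence $(0,D^3A(q)[e,e,e])\in P$, so $D^3A(q)[e,e,e]$ is a multiple of $e$.

By the division fact, $D^3A(q)[e,e,e]=3(e^Tb(q)e)\,e$ for a symmetric matrix $b(q)$ and all small $q$. In indices,
$$\partial_{ijl}A_a=\delta_{ai}b_{jl}+\delta_{aj}b_{il}+\delta_{al}b_{ij}. \tag{4}$$
Let $\rho=\sum_a\partial_aA_a$. Setting $l=a$ in (4) and summing gives $\partial_{ij}\rho=(m+2)b_{ij}$. Applying $\partial_a$ to (4) and summing gives
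$$\partial_{ijl}\rho=\partial_ib_{jl}+\partial_jb_{il}+\partial_lb_{ij}=\frac{3}{m+2}\,\partial_{ijl}\rho .$$
Since $m\ge2$, we get $\partial_{ijl}\rho=0$, so $b$ is constant. Therefore $A(q)=A_0(q)+\beta(q)q$, where $\beta(q)=\frac12q^Tbq$ and $A_0$ is a polynomial map of degree at most two.

The vector
$$(0,A(q))-\beta(q)(1,q)=(-\beta(q),A_0(q))$$
has degree at most two in $q$. So it equals $\Gamma(v,v)$ at $v=(1,q)$ for some symmetric bilinear $\Gamma$. Subtracting a multiple of $v$ does not affect (3). Thus (2) holds for all $v$ in an open cone around $v_0$.

For $x$ near $x_1$, the hyperplane $g(x)^\perp$ meets this cone. The quadratic form $H(x)-\langle g(x),\Gamma\rangle$ then vanishes on all of $g(x)^\perp$. Equivalently,
$$\langle g,\Gamma(\pi,\pi)\rangle=H[\pi,\pi]\quad\text{for all }z\in\mathbb R^d,\qquad\text{where }\pi=\|g\|^2z-\langle g,z\rangle g. \tag{5}$$
This identity is analytic in $x$, so it holds on all of $X$. That proves (2). ∎

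*Proof of Theorem 4.3.* We regard (5) as a linear system for $\Gamma$, with one equation for each pair $(x,z)$.

**Step 1: Solvability holds almost everywhere or almost nowhere.** The same system can be written in the original parameters, using $\nabla_wh$ and $\nabla_w^2h$ and an unknown bilinear map on $\mathbb R^p$. With $J=D\theta(w)$, the chain rule gives
$$\nabla_wh=J^Tg,\qquad\nabla_w^2h[v,v]=H[Jv,Jv]+\langle g,D^2\theta[v,v]\rangle .$$
Since $J$ has a right inverse, the system at $w$ is solvable if and only if the system at $\theta(w)$ is.

The system is solvable exactly when its coefficient rows and its augmented rows span spaces of equal dimension. The entries are analytic on the connected set $W$, so each dimension equals its maximum outside a null set. This proves the claim.

Suppose that the system is unsolvable almost everywhere. By Lemma A.6, almost every parameter has a fold in each of its charts. Lemma A.5, applied in a chart inside $U$, gives Case 2. From now on we suppose that the system is solvable almost everywhere. We fix a chart at an arbitrary regular $w_0$ and put $\theta_0=\theta(w_0)$.

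**Step 2: The solutions form an analytic connection.** Adding $\alpha(v)z+\alpha(z)v$ to $\Gamma(v,z)$ preserves (5), and adds $(d+1)\alpha(v)$ to the trace of $\Gamma(v,\cdot)$. We may therefore require this trace to vanish. By Lemma A.3, the linear part of the system is injective on trace-free maps at every $\theta$.

Choose a finite square subsystem that is invertible at $\theta_0$. Cramer's rule gives a trace-free solution $\Gamma_\theta$ of the subsystem, analytic near $\theta_0$. It solves the full system wherever that system is solvable. Such points are dense, so by continuity $\Gamma_\theta$ satisfies (2) for all $\theta$ near $\theta_0$.

Define a torsion-free connection by $\mathcal D_YZ=DZ[Y]+\Gamma(Y,Z)$, and let $R$ be its curvature tensor.

**Step 3: The curvature preserves every plane.** Fix $x$ and work where $g\ne0$. Let $Y,Z$ be vector fields orthogonal to $g$. Differentiating $\langle g,Z\rangle=0$ along $Y$ and polarizing (2), we obtain
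$$\langle g,\mathcal D_YZ\rangle=-H[Y,Z]+\langle g,\Gamma(Y,Z)\rangle=0. \tag{6}$$
So the fields tangent to the level sets of $u(\cdot,x)$ are closed under $\mathcal D$, and hence under brackets. It follows that $R(y,z)z\perp g(x)$ whenever $y,z\perp g(x)$.

At a rich $\theta$, Lemma A.2 with $j=2$ now gives
$$y\wedge z\wedge R(y,z)z=0 \tag{7}$$
for an open set of pairs $(y,z)$. This identity is polynomial, so it holds for all pairs. Rich points are dense, so it holds at every $\theta$ near $\theta_0$.

**Step 4: The projective curvature vanishes.** The projective curvature tensor $\mathcal W$ is defined by
$$R(y,z)t=\mathcal W(y,z)t+B(z,t)y-B(y,t)z-\big(B(y,z)-B(z,y)\big)t,$$
where $B$ is the unique bilinear form that makes all traces of $\mathcal W$ vanish. Like $R$, the tensor $\mathcal W$ is antisymmetric in $y,z$ and has zero cyclic sum. It also satisfies (7).

Fix $z\ne0$. The map $y\mapsto\mathcal W(y,z)z$ kills $z$, and by (7) every nonzero vector is an eigenvector of the induced map on $\mathbb R^d/\mathbb Rz$. The induced map is therefore scalar, and it is zero because its trace is zero. By the division fact, $\mathcal W(y,z)z=\alpha(y,z)z$ for a bilinear form $\alpha$. Polarizing,
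$$\mathcal W(y,z)t+\mathcal W(y,t)z=\alpha(y,z)t+\alpha(y,t)z .$$
Taking the trace in $t$ gives $(d+1)\alpha=0$. Thus $\mathcal W$ is alternating in all three arguments. Its cyclic sum is then $3\mathcal W$, so $\mathcal W=0$.

**Step 5: Straightening.** Weyl's theorem [26; 14, Chapter III] states that, in dimension $d\ge3$, a torsion-free connection with $\mathcal W=0$ has local coordinates in which its geodesics are straight lines. Equivalently, $\Gamma(v,v)$ is a multiple of $v$ in these coordinates. The coordinates solve a completely integrable system built from $\Gamma$, so they are analytic when $\Gamma$ is.

The tangency property in (6) does not depend on coordinates. In the new coordinates it gives $H[v,v]=\langle g,\Gamma(v,v)\rangle=0$ for $v\perp g\ne0$. Restricting to a ball, Lemma A.1 yields a flat chart at $w_0$. This is Case 1. ∎

### A.7 Proof of Theorem 4.2

Statement 2 implies statement 1. Suppose that statement 3 holds, and let $w,w^*$ lie in the domain of the chart with $f_S(w)>0$. Along the segment from $\theta(w)$ to $\theta(w^*)$, every residual moves monotonically to zero. The loss along the segment is analytic, nonincreasing and nonconstant, so it is strictly decreasing. Hence $w$ is not a local minimum, and statement 2 follows.

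Now suppose that statement 1 holds. Then Case 2 of Theorem 4.3 fails, so there is a flat chart at $w_0$. Shrink its domain to lie in $U$. We show that this chart is quasi-affine.

Suppose that some $u(\cdot,x_0)$ is not monotone on a segment. Then, for some $\theta_1\in\Theta$ and direction $e$, the analytic function $\phi(s)=u(\theta_1+se,x_0)$ has a strict local extremum at $0$. We assume that it is a minimum, the other case being symmetric. For small $s\ne0$ we have $\phi'(s)\ne0$. By flatness, $u(\cdot,x_0)=\phi(s)$ on $\Theta\cap\Pi_s$, where $\Pi_s$ is a hyperplane through $\theta_1+se$ with a unit normal $\nu_s$ satisfying $\langle\nu_s,e\rangle>0$.

Choose sequences $s\downarrow0$ and $s\uparrow0$ along which $\nu_s$ converges to $\nu_+$ and $\nu_-$. By continuity, $u(\cdot,x_0)=\phi(0)$ on $\Theta\cap(\theta_1+\nu_\pm^\perp)$. Since $\phi$ is not constant, $\langle\nu_\pm,e\rangle>0$. If $\langle\nu_s,z\rangle\ne0$, the line $\theta_1+tz$ meets $\Pi_s$ at
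$$t=s\,\frac{\langle\nu_s,e\rangle}{\langle\nu_s,z\rangle}. \tag{8}$$
If $\nu_+\ne\nu_-$, choose $z\perp\nu_-$ with $\langle\nu_+,z\rangle\ne0$. Then (8) gives points of $\Theta$ at which $u(\cdot,x_0)$ equals both $\phi(0)$ and $\phi(s)>\phi(0)$. This is impossible, so $\nu_+=\nu_-=:\nu$.

Choose $d$ inputs whose gradients at $\theta_1$ form a basis. Some vector $v$ of the dual basis has $\langle\nu,v\rangle\ne0$. It is orthogonal to the gradients of $d-1$ of these inputs, say $x_1,\dots,x_{d-1}$. By flatness and the implicit function theorem, their common level set near $\theta_1$ is exactly the line $\theta_1+tv$.

By (8) with $z=v$, the function $\chi(t)=u(\theta_1+tv,x_0)$ exceeds $\chi(0)$ at points arbitrarily close to $0$ on both sides. So there are small $t'<0<t$ with $\chi(t')=\chi(t)$. As $\chi$ is analytic and nonconstant, $t'$ is an isolated solution of this equation. Lemma A.4 applies to $\theta^*=\theta_1+tv$, $\theta'=\theta_1+t'v$ and the inputs $x_0,\dots,x_{d-1}$. This contradicts statement 1. ∎

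### A.8 Proof of Lemma 5.2

Work in a flat chart near a point $\theta_0$. For $T$ near the identity, the map $w\mapsto T\cdot w$ induces a local analytic diffeomorphism $\tau_T$ with
$$u(\tau_T\theta,T_1x)=T_2\,u(\theta,x). \tag{9}$$
Distinct points of $\Theta$ give distinct functions, so $\tau_T$ is well defined and $\tau_{TT'}=\tau_T\tau_{T'}$.

We first show that $\tau=\tau_T$ is projective. Let $g'=g(\tau\theta,T_1x)$ be nonzero, and let $D\tau[v]\perp g'$. By (9), $v\perp g(\theta,x)\neq0$. Differentiate (9) twice in direction $v$. Flatness removes both Hessian terms, leaving
$$\langle g',D^2\tau[v,v]\rangle=0 .$$
By Lemma A.3, $D^2\tau[v,v]$ is a multiple of $D\tau[v]$ for all $v$. So $\tau$ maps segments into lines. In dimension at least two, a diffeomorphism between connected open sets with this property is the restriction of a projective transformation [23].

Let $L_T\in SL_{d+1}(\mathbb R)$ be the matrix near the identity that represents $\tau_T$ on homogeneous coordinates $(1,\theta)$. Then $T\mapsto L_T$ is a continuous local homomorphism. For translation by $t\in\mathbb R^{k+1}$, it follows that $L_t=\exp(N_t)$ with $N_t$ linear in $t$. Conjugating this translation by the dilation with factor $a$ gives translation by $at$. Hence $N_t$ is similar to $aN_t$ for $a$ near $1$, so $N_t$ is nilpotent. The entries of $\exp(-N_t)$ are therefore polynomials in $t$ of degree at most $d$.

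Choose $x_0$ with $g(\theta_0,x_0)\ne0$, and put $\zeta=(x_0,u(\theta_0,x_0))$. By flatness, there is a vector $\psi\in\mathbb R^{d+1}$ such that, for $\theta$ near $\theta_0$, the graph of $u(\theta,\cdot)$ contains $\zeta$ if and only if $\langle\psi,(1,\theta)\rangle=0$. For small $t$, that graph contains $\zeta+t$ if and only if the graph of $u(\tau_{-t}\theta,\cdot)$ contains $\zeta$. This is the equation
$$\langle\psi,\exp(-N_t)(1,\theta)\rangle=0 .$$
Its left side is a polynomial in $t$ of degree at most $d$. It is not the zero polynomial, because a graph has empty interior. For $\theta$ near $\theta_0$ the graph passes near $\zeta$, so by analyticity the whole graph satisfies this polynomial equation.

Thus, for an open set of $w$, the monomials of degree at most $d$ in $(x,h(w,x))$ are linearly dependent as functions of $x$. Such dependence is equivalent to the vanishing of every square determinant formed by evaluating all these monomials at a tuple of inputs. The determinants are analytic in $w$, so they vanish on all of $W$. They are continuous in the function values, so they also vanish for pointwise limits. ∎
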